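\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Complexity of split variational inequality problems]{The exponential complexity of well-posed systems of split variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{MSC(2020): Primary 47J25, 90C60; Secondary 49J40, 47H10.}

\begin{abstract}
We study systems of split variational inequality problems in real Hilbert spaces whose solution is determined by all the inequalities together, although none of the operators need be monotone. We identify the condition that is necessary and sufficient for a residual error bound to hold uniformly over all constraint sets and constant perturbations. Under this condition, we give a projection algorithm that either detects inconsistency or converges strongly and linearly. It uses $\exp(O(\kappa\log^2\kappa))$ operator evaluations per iteration in any dimension, where $\kappa$ is the condition number. Our main result is that this cost is optimal up to the logarithms. Every randomized algorithm needs $\exp(\Omega(\kappa))$ evaluations, already for two inequalities and in dimension polynomial in $\kappa$. For a system of two inequalities with no split part, the same condition gives a cost polynomial in $\kappa$. We also obtain an exponential lower bound for the common fixed point of two maps, at least one of which contracts each pair of points.
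\end{abstract}

\maketitle

\section{\bf Introduction}

In what follows, $H,H_1,H_2,\dots$ are real Hilbert spaces, all inner products and norms are written $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $C_s$ denotes a nonempty closed convex subset of $H_s$.

\medskip
The \emph{variational inequality problem} of Stampacchia \cite{stam} for a map $h_1:C_1\to H_1$ asks for $x\in C_1$ with
\begin{equation}\label{vip}
\ip{h_1(x)}{z-x}\ge0,\qquad\forall z\in C_1 .
\end{equation}
If $h_1$ is $\mu$-strongly monotone and $L$-Lipschitz, the solution is unique and stable. The projection method then finds it at a cost that is polynomial in $L/\mu$ and independent of the dimension.

\medskip
The \emph{system of variational inequality problems} (SVIP), which goes back to Pang \cite{pang}, asks for $(x,y)\in C_1\times C_2$ with
\begin{equation}\label{svip}
\ip{F(x,y)}{z_1-x}\ge0,\quad \ip{G(x,y)}{z_2-y}\ge0,\qquad\forall (z_1,z_2)\in C_1\times C_2 .
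\end{equation}
For systems, uniqueness and stability follow from a condition weaker than strong monotonicity, the uniform block P-property. It requires that, for each pair of points, \emph{some} block be strongly monotone on that pair; see \cite{mr}, \cite[Section 3.5]{fp} and \cite{po}.

\medskip
The \emph{split variational inequality problem} (SpVIP) of Censor, Gibali and Reich \cite{cgr} involves a bounded linear operator $A:H_1\to H_2$. It asks for a solution $x$ of \eqref{vip} such that
\begin{equation}\label{spvip}
Ax\in C_2,\qquad \ip{h_2(Ax)}{z-Ax}\ge0,\quad\forall z\in C_2 .
\end{equation}
Kazmi \cite{kazmi} combined the last two problems. Given bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_4$, his \emph{system of split variational inequality problems} (SSpVIP) asks for a solution of \eqref{svip} such that $(u,v)=(Ax,By)$ lies in $C_3\times C_4$ and
\begin{equation}\label{sspvip}
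\ip{f(u,v)}{z_3-u}\ge0,\quad \ip{g(u,v)}{z_4-v}\ge0,\qquad\forall (z_3,z_4)\in C_3\times C_4 .
\end{equation}

The convergence theorems for split problems in \cite{cgr,bcgr,dits,kazmi} place a hypothesis of monotone type on each half of the problem separately. In \cite{kazmi} the hypotheses force \eqref{svip} alone to have a unique solution, so \eqref{sspvip} does not help to identify it (Remark \ref{rem:kazmi}). Well-posedness of split problems has been studied qualitatively, for instance in \cite{dr}. This leaves a basic question. \emph{If a split problem is well posed only because its inequalities act together, can it be solved, and at what cost?}

\medskip
We use one formulation for all these problems. Let $D\subseteq H$ be nonempty, closed and convex. For $s=1,\dots,k$, let $A_s:H\to H_s$ be bounded and linear and let $F_s:D\to H_s$. We seek $x\in D$ such that
\begin{equation}\label{gen}
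A_sx\in C_s,\qquad \ip{F_s(x)}{z-A_sx}\ge0,\quad\forall z\in C_s\qquad(s=1,\dots,k).
\end{equation}
After rescaling $A_s$ and $C_s$, we assume throughout that $\|A_s\|\le1$. The set $D$ is the region where the operators and the hypotheses on them are given. It may be the whole space.

\medskip
\noindent{\it Special cases:}

\smallskip
\noindent{\bf I.} SSpVIP is the case $k=4$, $H=H_1\times H_2$. The maps $A_s$ send $(x,y)$ to $x,y,Ax,By$, and the maps $F_s$ send it to $F(x,y)$, $G(x,y)$, $f(Ax,By)$, $g(Ax,By)$.

\smallskip
\noindent{\bf II.} Keeping only $s=1,2$ in I gives SVIP.

\smallskip
\noindent{\bf III.} SpVIP is the case $k=2$, $H=H_1$, $A_1=I$, $A_2=A$, $F_1=h_1$, $F_2=h_2\circ A$.

\medskip
We assume only that the $F_s$ are $L$-Lipschitz and that
\begin{equation}\label{P}
\max_{1\le s\le k}\ip{F_s(x)-F_s(y)}{A_s(x-y)}\ge\mu\|x-y\|^2,\qquad\forall x,y\in D .
\end{equation}
In case II this is the uniform block P-property. In general it is equivalent to an error bound that is uniform over the constraint sets and constant perturbations (Proposition \ref{prop:eq}), and this is our meaning of \emph{well posed}. Put $\kappa=L/\mu$. Let $Q(\kappa)$ be the number of operator evaluations needed to reduce the distance to the solution by a factor of $8$, in the worst case over all dimensions. For both SpVIP and SSpVIP we prove that
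\[
e^{c\kappa}\le Q(\kappa)\le e^{C\kappa\log^2\kappa}
\]
for all large $\kappa$, with absolute constants $c,C>0$. The upper bound comes from a strongly convergent projection algorithm (Theorem \ref{thm:up}). The lower bound holds for all randomized algorithms, in dimension $O(\kappa^7)$ (Theorem \ref{thm:low}). For SVIP the cost is polynomial in $\kappa$ (Proposition \ref{prop:svip}). Thus splitting preserves dimension-free solvability, but it makes the cost exponential.

\medskip
Exponential query lower bounds are known for Brouwer fixed points \cite{hpv} and for nonconvex min-max problems \cite{bcch}. Those problem classes carry no guarantee of uniqueness or stability. Condition \eqref{P} is the analogue for monotone operators of the contractive families of Stein \cite{stein} and Austin \cite{austin}, whose work concerns the existence of fixed points. Corollary \ref{cor:fix} gives a complexity bound for such families.

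Several of our tools are standard. The algorithm is built from proximal steps \cite{rock}. Hiding a solution in one of many regions is a classical way to prove lower bounds \cite{ny}. We also use the familiar fact that a linear order can be represented by inner products with only a logarithmic loss (compare \cite{kp}), and nearly orthogonal vectors as in \cite{jl}. The main difficulty is to hide the solution while keeping \eqref{P} for \emph{every} pair of points, with $\kappa$ only logarithmic in the number of hiding places.

\section{\bf Iterative Algorithms}

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. It satisfies
\begin{equation}\label{firm}
\ip{u-v}{P_Cu-P_Cv}\ge\|P_Cu-P_Cv\|^2 .
\end{equation}
Hence both $P_C$ and $I-P_C$ are monotone and nonexpansive. We shall also use the following classical fact. If $V$ is $\alpha$-strongly monotone and $\beta$-Lipschitz on $C$, then
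\begin{equation}\label{contr}
P_C\circ(I-\alpha\beta^{-2}V)\ \text{ is Lipschitz with constant }\ (1-\alpha^2/\beta^2)^{1/2},
\end{equation}
and its fixed point is the unique solution of the variational inequality for $V$ on $C$.

For $\rho>0$ and $x\in D$, define the \emph{residuals}
\[
r_s(x)=A_sx-P_{C_s}\big(A_sx-\rho F_s(x)\big),\qquad r(x)=\max_s\|r_s(x)\| .
\]
Then $x$ solves \eqref{gen} if and only if $r(x)=0$.

Under \eqref{P} we do not know which inequality is useful at the current point. The first algorithm therefore searches over weights. Let $\Delta$ be the simplex of probability vectors in $\R^k$. Let $\rho>0$ and $\kappa\ge1$, let $M,\ell,m$ be positive integers, and put $\Lambda=\{\lambda\in\Delta:M\lambda\in\mathbb Z^k\}$.

\begin{alg}\label{alg1}
For $\lambda\in\Lambda$ and $x\in D$, let $J_\lambda x=y_\ell$, where $y_0=x$ and
\begin{equation}\label{inner}
y_{i+1}=P_D\Big(y_i-\frac1{8\kappa^2}\Big[y_i-x+\frac\kappa2\sum_{s=1}^k\lambda_sA_s^*r_s(y_i)\Big]\Big).
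\end{equation}
Start from $x_0\in D$. For $n\ge0$, let $x_{n+1}$ be a point with the least residual $r$ in the finite set
\[
\{J_{\lambda^m}\cdots J_{\lambda^1}x_n:\ \lambda^1,\dots,\lambda^m\in\Lambda\}.
\]
If $r(x_{n+1})>\frac12r(x_n)$, stop and report that \eqref{gen} has no solution.
\end{alg}

In the special case SVIP no search is needed.

\begin{alg}\label{alg2}
Start from $(x_0,y_0)\in C_1\times C_2$. For $n\ge0$, obtain $x_{n+1}$ from $x_n$ by $\ell$ applications of the map $x\mapsto P_{C_1}(x-\rho F(x,y_n))$, and put
\[
y_{n+1}=P_{C_2}\big(y_n-\rho G(x_{n+1},y_n)\big).
\]
\end{alg}

\begin{defn}
Let $0<\mu\le L$. The maps $F_1,\dots,F_k$ form a \emph{uniform P-family} on $D$ with constants $(\mu,L)$ if each is $L$-Lipschitz and \eqref{P} holds. We call $\kappa=L/\mu$ the \emph{condition number}.
\end{defn}

\begin{defn}
An \emph{evaluation} at $x\in D$ returns $F_1(x),\dots,F_k(x)$. An \emph{algorithm} knows $D,C_s,A_s,\mu,L$ and has access to the $F_s$ only through evaluations. It may be adaptive and randomized, and all its other computations are free.
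\end{defn}

We record one estimate. Fix $x,y\in D$ and an index $s$, and put
\[
a=A_s(x-y),\qquad b=F_s(x)-F_s(y),\qquad e=r_s(x)-r_s(y).
\]
By \eqref{firm}, $\ip{e-\rho b}{a-e}\ge0$, that is,
\begin{equation}\label{key}
\ip{e}{a+\rho b}\ge\|e\|^2+\rho\ip ab .
\end{equation}
For a uniform P-family, choosing $s$ to attain the maximum in \eqref{P} gives
\begin{equation}\label{eb}
\|x-y\|\le\frac{1+\rho L}{\rho\mu}\,\big(r(x)+r(y)\big),\qquad\forall x,y\in D .
\end{equation}
In particular, \eqref{gen} has at most one solution.

\begin{prop}\label{prop:eq}
Let the $F_s$ be Lipschitz and let $\rho>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{P} holds for some $\mu>0$.
\item[(ii)] There is $c>0$ with the following property. For all nonempty closed convex sets $C_s$ and all vectors $w_s\in H_s$, each solution $x^*$ of \eqref{gen} for the maps $F_s-w_s$ satisfies $\|x-x^*\|\le c\,r(x)$ for all $x\in D$. Here $r$ is the residual of that problem.
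\end{enumerate}
\end{prop}

\begin{proof}
Subtracting constants does not affect \eqref{P}, so (i) implies (ii) by \eqref{eb}. Conversely, let $x\ne y$ in $D$. Take $w_s=F_s(y)$ and let $C_s$ be the segment from $A_sy$ to $A_sx$. Then $y$ is a solution. With $a,b$ as above, $r_s(x)=0$ if $a=0$. Otherwise $r_s(x)=\theta a$, where $\theta$ is the point of $[0,1]$ nearest to $\rho\ip ab/\|a\|^2$. In both cases $\|r_s(x)\|^2\le\rho\max\{\ip ab,0\}$. Hence (ii) gives \eqref{P} with $\mu=1/(\rho c^2)$.
\end{proof}

\begin{rem}\label{rem:kazmi}
In the notation of \cite[Theorem 3.1]{kazmi} and its proof, the parameter conditions imply $\theta_1+\rho\epsilon_2<1$ and $\theta_2+\rho\epsilon_1<1$. Thus $(x,y)\mapsto(x-\rho F(x,y),\,y-\rho G(x,y))$ is a contraction for the norm $\|x\|+\|y\|$. It remains one after adding constants and projecting each component. So \eqref{svip} has a unique solution, and (ii) holds using only $r_1$ and $r_2$. The problems covered by that theorem are therefore uniform P-families.
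\end{rem}

\section{\bf Results}

We first show that every well-posed problem can be solved at a cost independent of the dimension. Existence of a solution is not assumed.

\begin{thm}\label{thm:up}
Let $F_1,\dots,F_k$ be a uniform P-family on $D$ with constants $(\mu,L)$. In Algorithm \ref{alg1} take $\kappa=L/\mu$, $\rho=\mu/L^2$ and
\[
M=\lceil64k\kappa^2\rceil,\qquad \ell=\lceil32\kappa^2\ln(48\kappa)\rceil,\qquad m=\lceil8\kappa\ln(8\kappa^2)\rceil .
\]
The algorithm stops if and only if \eqref{gen} has no solution. Otherwise $\{x_n\}$ converges strongly to the unique solution $x^*$, and
\[
\|x_n-x^*\|\le4\kappa^2\,2^{-n}\|x_0-x^*\| .
\]
For fixed $k$, each iteration uses $\exp(O(\kappa\log^2(2\kappa)))$ evaluations, projections, and applications of $A_s$ and $A_s^*$.
\end{thm}

\begin{proof}
The constant in \eqref{eb} is at most $2\kappa^2$. If the algorithm never stops, then $r(x_n)\to0$. By \eqref{eb}, $\{x_n\}$ is then a Cauchy sequence, and its limit is a solution. From now on, assume that a solution $x^*$ exists.

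Put $E_s=A_s^*r_s$, so that $E_s(x^*)=0$. The difference $r_s(x)-r_s(y)$ is the sum of
\[
(I-P_{C_s})(A_sx-\rho F_s(x))-(I-P_{C_s})(A_sy-\rho F_s(x))
\]
and a vector of norm at most $\rho L\|x-y\|=\|x-y\|/\kappa$. Hence
\begin{equation}\label{E1}
\|E_sx-E_sy\|\le2\|x-y\|,\qquad \ip{E_sx-E_sy}{x-y}\ge-\kappa^{-1}\|x-y\|^2 .
\end{equation}
Also, \eqref{key} gives $\ip ea\ge\rho\ip ab-\rho^2\|b\|^2/4$. Together with \eqref{P}, this yields
\begin{equation}\label{E2}
\max_s\ip{E_sy}{y-x^*}\ge\frac3{4\kappa^2}\|y-x^*\|^2,\qquad\forall y\in D .
\end{equation}

Fix $x\in D$ and let $d=\|x-x^*\|$. For $\lambda\in\Delta$, put
\[
V_\lambda(y)=y-x+\frac\kappa2\sum_s\lambda_sE_sy .
\]
By \eqref{E1}, $V_\lambda$ is $\frac12$-strongly monotone and $2\kappa$-Lipschitz. Let $y_\lambda$ solve its variational inequality on $D$. Since $V_\lambda(x^*)=x^*-x$, strong monotonicity gives $\|y_\lambda-x^*\|\le2d$. It also gives
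\begin{equation}\label{lam}
\|y_\lambda-y_{\lambda'}\|\le2\|V_{\lambda'}(y_\lambda)-V_\lambda(y_\lambda)\|\le4\kappa d\,\|\lambda-\lambda'\|_1 .
\end{equation}
Thus the functions $q_s(\lambda)=\ip{E_sy_\lambda}{y_\lambda-x^*}$ are continuous. By Brouwer's theorem, the map $\lambda\mapsto P_\Delta(\lambda+q(\lambda))$ has a fixed point $\lambda$, and at this point $\sum_s\lambda_sq_s(\lambda)=\max_sq_s(\lambda)$. Combining $\ip{V_\lambda(y_\lambda)}{y_\lambda-x^*}\le0$ with \eqref{E2}, we get
\[
\Big(1+\frac3{8\kappa}\Big)\|y_\lambda-x^*\|^2\le\ip{x-x^*}{y_\lambda-x^*}.
\]
Therefore $\|y_\lambda-x^*\|\le(1-\frac1{4\kappa})d$.

Choose $\lambda'\in\Lambda$ with $\|\lambda-\lambda'\|_1\le k/M$. By \eqref{lam}, $\|y_{\lambda'}-y_\lambda\|\le d/(16\kappa)$. The scheme \eqref{inner} is the iteration \eqref{contr} for $V_{\lambda'}$, started within $3d$ of $y_{\lambda'}$. Hence
\[
\|J_{\lambda'}x-y_{\lambda'}\|\le3d\,e^{-\ell/(32\kappa^2)}\le\frac d{16\kappa}.
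\]
So for every $x\in D$ there is $\lambda'\in\Lambda$ with $\|J_{\lambda'}x-x^*\|\le(1-\frac1{8\kappa})\|x-x^*\|$.

Applying this $m$ times, we see that one of the candidates for $x_{n+1}$ lies within $\|x_n-x^*\|/(8\kappa^2)$ of $x^*$. The decomposition used for \eqref{E1} shows that $r(y)\le2\|y-x^*\|$, and \eqref{eb} gives $\|y-x^*\|\le2\kappa^2r(y)$. Therefore $r(x_{n+1})\le\frac12r(x_n)$. The algorithm never stops, and
\[
\|x_n-x^*\|\le2\kappa^22^{-n}r(x_0)\le4\kappa^22^{-n}\|x_0-x^*\| .
\]
Finally, an iteration computes residuals at no more than $(m\ell+1)(M+1)^{km}$ points.
\end{proof}

Our main result is that the exponential cost cannot be avoided.

\begin{thm}\label{thm:low}
There are absolute constants $c_0,N_0\ge1$ such that, for every integer $N\ge N_0$, there exist a polytope $K$ in the ball of radius $3/2$ about the origin of $H=\R^{12N^7}$, and $2^N$ pairs of maps $h_1,h_2:K\to H$, with the following properties.
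\begin{enumerate}
\item[(i)] Each pair has a common zero in $K$. With $D=C_1=C_2=K$ and $A_1=A_2=I$, it is a uniform P-family with condition number $c_0N$. The common zero is thus the unique solution of the corresponding SpVIP.
\item[(ii)] Let the pair be chosen uniformly at random. An algorithm making at most $Q$ evaluations returns a point at distance less than $1/2$ from the solution with probability at most $(500Q+1)2^{-N}$.
\end{enumerate}
\end{thm}

The vertices of $K$ will be linearly ordered, and a point $x\in K$ will be viewed as a probability distribution on them. We first build two fixed operators. At $x$, one points towards the vertices below the median of the distribution, and it is strongly monotone. The other points towards those above \emph{or near} the median. We then plant a common zero at any one vertex. The vertices near the median need care, because the second operator must have Lipschitz constant $O(N)$. The next lemma treats them by a rule that inspects only two consecutive levels of a binary tree at a time.

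\medskip
Consider the binary tree whose nodes are the binary words of length at most $N$. The \emph{level} $|v|$ of a node is its length. Order the $2^N$ leaves from left to right, and identify each node with the interval of leaves below it. For a node $v$ other than the root, let $\hat v$ be its parent and $\bar v$ its sibling. Write
\[
[\![a]\!]=\min\{1,\max\{0,a\}\},\qquad \varphi_c(a)=[\![100(a-c)]\!] .
\]
Thus $\varphi_c(a)=0$ for $a\le c$, and $\varphi_c(a)=1$ for $a\ge c+0.01$.

Let $p=(p_v)$ be any real array indexed by the nodes. Let $o_v$ be the largest $p_w$ over the nodes $w\ne\hat v$ on the level of $\hat v$. Let $o'_v$ be the largest $p_w$ over those of these nodes that lie on the same side of $v$ as $\bar v$ does. An empty maximum is $0$. For nonroot $v$, define
\begin{align*}
\alpha_v&=\max\{\varphi_{0.51}(p_{\bar v}),\ \varphi_{0.19}(p_{\bar v})\,\varphi_{0.39}(o'_v)\},\\
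\beta_v&=\big(\varphi_{0.45}(p_{\hat v})-\varphi_{0.45}(p_v)\big)\,\varphi_{0.2}(p_v)\,\varphi_{0.4}(o_v),\\
\gamma_v&=\varphi_{0.2}(p_v)\ \text{ if $v$ is a leaf},\qquad \gamma_v=0\ \text{ otherwise},\\
u_v(p)&=100\alpha_v+\beta_v+\gamma_v .
\end{align*}
Two properties follow directly from these formulas.
\begin{enumerate}
\item[(U1)] We have $|u_v(p)|\le102$, and $u_v(p)=0$ unless $\max\{p_v,p_{\bar v}\}>0.19$.
\item[(U2)] The value $u_v(p)$ depends only on the entries on levels $|v|-1$ and $|v|$. It is Lipschitz in these entries for the maximum norm, with an absolute constant.
\end{enumerate}
From now on, sums over nodes exclude the root.

\begin{lem}\label{lem:tree}
Let $\nu$ be a probability distribution on the leaves, and put
\[
p_v=\nu(v),\qquad U(t)=\sum_{v\ni t}u_v(p),\qquad \overline U=\sum_t\nu(t)U(t).
\]
Then $0\le U\le502$. If a leaf $t$ satisfies
\begin{equation}\label{median}
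\nu\{t':t'\le t\}\le0.51,\qquad \nu\{t':t'\ge t\}\le0.51,
\end{equation}
then $\overline U-U(t)\ge1/5$.
\end{lem}

\begin{proof}
All of $\alpha_v,\beta_v,\gamma_v$ are nonnegative. The siblings of the nodes on the path to a leaf are disjoint, so at most five of them have mass above $0.19$. Hence the $\alpha_v$ sum to at most $5$ along the path. The $\beta_v$ sum to at most $1$ by telescoping. This proves $0\le U\le502$.

Let $t$ satisfy \eqref{median}. Then $\nu(t)\le0.02$, so $\gamma_t=0$. If $\alpha_v>0$, more than $0.51$ of the mass lies on one side of $v$, so $t\notin v$. Thus
\[
U(t)=\sum_{v\ni t}\beta_v\le1 .
\]

\emph{Case 1: $U(t)>0$.} Take $v\ni t$ with $\beta_v>0$. Then $0.2<p_v<0.46$, and some node $w\ne\hat v$ on the level of $\hat v$ has $p_w>0.4$. By symmetry, suppose that $w$ lies to the right of $v$.

Every leaf to the left of $v$ belongs to a left child $a$ whose sibling $\bar a$ contains $v$. If $\bar a$ also contains $w$, then $p_{\bar a}>0.6$. Otherwise the node containing $w$ on the level of $\hat a$ lies to the right of $\hat a$, so $o'_a>0.4$, while $p_{\bar a}>0.2$. In both cases $\alpha_a=1$. Hence $U\ge100$ on all leaves to the left of $v$. By \eqref{median}, these leaves have mass at least $0.49-0.46=0.03$. So $\overline U\ge3\ge U(t)+2$.

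\emph{Case 2: $U(t)=0$.} We must show that $\overline U\ge1/5$. Let $a$ be the deepest node with $p_a\ge0.52$. Every leaf outside $a$ belongs to a node whose sibling contains $a$, so $U\ge100$ outside $a$. If $p_a\le0.99$, then $\overline U\ge1$. If $a$ is a leaf, then $\gamma_a=1$ and $\overline U\ge0.52$.

In the remaining case both children of $a$ have mass above $0.47$. From each of them, descend repeatedly to a child of largest mass. This gives two paths $v_j,w_j$, for $|a|+1\le j\le N$. If all these nodes have mass at least $0.45$, then $\gamma_{v_N}=1$ and $\overline U\ge0.45$. Otherwise let $i$ be the first level on which one of them, say $v_i$, has mass below $0.45$. For $|a|+2\le j\le i$ we have $p_{v_j}\ge0.225$ and $o_{v_j}\ge p_{w_{j-1}}\ge0.45$. Therefore
\[
\sum_{j=|a|+2}^{i}\beta_{v_j}=\varphi_{0.45}(p_{v_{|a|+1}})-\varphi_{0.45}(p_{v_i})=1 .
\]
Thus $U\ge1$ on $v_i$, and $\overline U\ge0.225$.
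\end{proof}

We now place the tree in Euclidean space. Below, $N$ is larger than an absolute constant, and all constants in $O(\cdot)$ are absolute.

Let $d=4N^7$. Choose unit vectors $\xi_v\in\R^d$, one for each node, with $|\ip{\xi_v}{\xi_w}|\le N^{-3}$ for $v\ne w$. Such vectors exist: by Hoeffding's inequality, independent uniform vectors in $\{\pm d^{-1/2}\}^d$ fail with probability at most $2^{2N+2}e^{-2N}<1$. In $H=\R^d\times\R^d\times\R^d$, put
\[
e_{v0}=(\xi_v,0,0),\qquad e_{v1}=(0,\xi_v,0),\qquad \omega_t=(0,0,\xi_t),
\]
where $v0,v1$ are the left and right children of an internal node $v$, and $t$ is a leaf. Define the skew operator $S(a,b,c)=(-b,a,0)$, so that $Se_{v0}=e_{v1}$ and $Se_{v1}=-e_{v0}$. Let
\[
z_t=\omega_t+N^{-1/2}\sum_{v\ni t}e_v,\qquad K=\operatorname{conv}\{z_t\},\qquad \pi_t(x)=\ip x{\omega_t}.
\]
We have $\|z_t\|^2=2+O(N^{-2})$, so $K$ lies in the ball of radius $3/2$. Also $\|z_t-z_{t'}\|\ge\|\omega_t-\omega_{t'}\|\ge1$ for $t\ne t'$.

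Each $x\in K$ can be written as $x=\sum_t\nu(t)z_t$ with $\nu$ a probability distribution. Define the array $p(x)$ by $p_v(x)=\sqrt N\ip x{e_v}$, with entry $1$ at the root. For any such representation of $x$,
\begin{equation}\label{decode}
|p_v(x)-\nu(v)|\le N^{-2},\qquad |\pi_t(x)-\nu(t)|\le N^{-3}.
\end{equation}
Further, $N\ip{Sz_{t'}}{z_t}=\sum_{v\ni t'}\sum_{w\ni t}\ip{Se_v}{e_w}$. If $t'\ne t$, exactly one pair $v,w$ in this sum consists of siblings. It contributes $1$ if $t'<t$ and $-1$ if $t'>t$. Every term with $v,w$ not siblings has modulus at most $N^{-3}$. Hence
\begin{equation}\label{rank}
N\ip{Sx}{z_t}=R(t)+O(1/N),\qquad R(t):=\nu\{t'<t\}-\nu\{t'>t\}.
\end{equation}

Put $\eta=10^{-7}$ and $\Gamma=2\cdot10^5$, and define on $K$
\begin{gather*}
\Psi(x)=\sqrt N\sum_vu_v(p(x))\,e_v,\\
\Phi_1(x)=NSx+\eta x,\qquad \Phi_2(x)=\Psi(x)-10^5NSx .
\end{gather*}

\begin{lem}\label{lem:def}
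The maps $\Phi_1,\Phi_2$ are $O(N)$-Lipschitz on $K$, and their values have norm $O(N)$. For all $x,y\in K$ and every leaf $t$,
\begin{gather}
|\ip{\Phi_s(x)}y|\le\Gamma\qquad(s=1,2),\label{osc}\\
\pi_t(x)\le\tfrac1{200}\quad\Longrightarrow\quad\max_{s=1,2}\ip{\Phi_s(x)}{x-z_t}\ge\eta/2.\label{star}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{decode}, at most five nodes on each level have $p_v(x)>0.19$. By (U1), at most ten of the coefficients $u_v(p(x))$ on each level are nonzero. The Gram matrix of any set of at most $20N$ of the vectors $e_v$ has norm at most $1+20N^{-2}\le2$. It follows that $\|\Psi(x)\|=O(N)$.

For $x,y\in K$, let $\delta_j=\max_{|v|=j}|p_v(x)-p_v(y)|$. Applying the Gram bound to one maximizing node on each level gives $\sum_j\delta_j^2\le2N\|x-y\|^2$. By (U2) and the Gram bound again,
\begin{align*}
\|\Psi(x)-\Psi(y)\|^2&\le2N\sum_v|u_v(p(x))-u_v(p(y))|^2\\
&\le O(N)\sum_j\delta_j^2\le O(N^2)\|x-y\|^2 .
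\end{align*}
This proves the first assertion.

Let $\nu$ represent $x$, and let $U,\overline U$ be as in Lemma \ref{lem:tree}. By \eqref{decode}, (U1) and (U2),
\[
\ip{\Psi(x)}{z_t}=\sum_vu_v(p(x))\,p_v(z_t)=U(t)+O(1/N).
\]
This estimate, \eqref{rank} and convexity in $y$ give \eqref{osc}. Averaging over $t$ gives $\ip{\Psi(x)}x=\overline U+O(1/N)$. Since $\ip{Sx}x=0$ and $\ip x{x-z_t}\ge-\|z_t\|^2/4\ge-1$, we obtain
\begin{align*}
\ip{\Phi_1(x)}{x-z_t}&\ge-R(t)-\eta-O(1/N),\\
\ip{\Phi_2(x)}{x-z_t}&\ge\overline U-U(t)+10^5R(t)-O(1/N).
\end{align*}

Suppose that $\pi_t(x)\le1/200$, so that $\nu(t)\le0.01$. If $R(t)\le-2\eta$, the first bound proves \eqref{star}. If $R(t)\ge0.01$, the second is at least $1000-502-O(1/N)$. If $-2\eta<R(t)<0.01$, the two masses in \eqref{median} equal $(1+\nu(t)\pm R(t))/2\le0.51$. By Lemma \ref{lem:tree}, the second bound is then at least $0.2-0.02-O(1/N)$.
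\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix a leaf $t$, and write $z=z_t$ and $\pi=\pi_t$. Put $\sigma=\eta/(96\Gamma)$ and
\[
\theta(x)=[\![1-(1-\pi(x))/\sigma]\!],\qquad \chi(x)=[\![400\pi(x)-1]\!].
\]
The pair belonging to $t$ is
\begin{align*}
h_1(x)&=\Phi_1(x)-\theta(x)\Phi_1(z),\\
h_2(x)&=(1-\chi(x))\Phi_2(x)+\chi(x)(x-z).
\end{align*}
Since $\pi(z)=1$, both maps vanish at $z$. By Lemma \ref{lem:def}, they are $O(N)$-Lipschitz.

To verify \eqref{P}, take $x,y\in K$ with $\pi(x)\ge\pi(y)$, and put $q_s=\ip{h_s(y)-h_s(x)}{y-x}$. If $\pi(x)\le1-\sigma$, then $\theta(x)=\theta(y)=0$ and $q_1=\eta\|y-x\|^2$. If $\pi(y)\ge1/200$, then $\chi(x)=\chi(y)=1$ and $q_2=\|y-x\|^2$.

It remains to treat the case $\pi(x)>1-\sigma$ and $\pi(y)<1/200$. Here $\theta(y)=0$ and $\chi(x)=1$. Both $\|y-x\|$ and $\|y-z\|$ are at least $1/2$, since $\pi$ is $1$-Lipschitz. By \eqref{decode}, we can write
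\[
x=z+\tau(w-z),\qquad w\in K,\quad 0\le\tau\le2\sigma .
\]
Using the linearity of $\Phi_1$ and then \eqref{osc}, we get
\begin{align*}
q_1&=(1-\theta(x))\,\eta\|y-x\|^2+\theta(x)\ip{\Phi_1(y)-\tau(\Phi_1(w)-\Phi_1(z))}{y-x}\\
&\ge(1-\theta(x))\,\eta/4+\theta(x)\ip{\Phi_1(y)}{y-z}-6\Gamma\tau .
\end{align*}
Similarly, since $K$ has diameter at most $3$,
\begin{align*}
q_2&=\ip{h_2(y)}{y-z}-\tau\ip{h_2(y)}{w-z}-\tau\ip{w-z}{y-x}\\
&\ge(1-\chi(y))\ip{\Phi_2(y)}{y-z}+\chi(y)/4-(2\Gamma+9)\tau .
\end{align*}
Applying \eqref{star} at $y$, we conclude that
\[
\max\{q_1,q_2\}\ge\frac\eta4-12\Gamma\sigma=\frac\eta8\ge\frac\eta{72}\|y-x\|^2 .
\]
So \eqref{P} holds with $\mu=\eta/72$, and (i) is proved.

For (ii), we may fix the random choices of the algorithm. Run it for at most $Q$ evaluations, answering with the values of $\Phi_1$ and $\Phi_2$. Call a leaf $t$ \emph{exposed} if $\pi_t(x)\ge1/400$ at some evaluated point $x$. By \eqref{decode}, this requires $\nu(t)\ge1/500$ in a representation of $x$. Hence at most $500Q$ leaves are exposed.

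If $t$ is not exposed, its pair $(h_1,h_2)$ agrees with $(\Phi_1,\Phi_2)$ at every evaluated point. The algorithm therefore returns the same point for all unexposed leaves. That point is at distance less than $1/2$ from at most one $z_t$. So the algorithm succeeds for at most $500Q+1$ of the $2^N$ leaves.
\end{proof}

For an unexposed leaf, the two pairs agree in a neighbourhood of every evaluated point. Access to derivatives would therefore not change the bound.

\medskip
We now draw the consequences for the three special cases.

\begin{cor}\label{cor:main}
For SpVIP or for SSpVIP, consider all solvable problems given by a uniform P-family with condition number at most $\kappa$. Let $Q(\kappa)$ be the least number of evaluations with which an algorithm, given any such problem and any $x_0\in D$, returns with probability at least $1/2$ a point within $\frac18\|x_0-x^*\|$ of the solution $x^*$. There are absolute constants $c,C>0$ such that, for all large $\kappa$,
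\[
c\kappa\le\log Q(\kappa)\le C\kappa\log^2\kappa .
\]
The upper bound is attained by a deterministic algorithm, and the lower bound holds in dimension $O(\kappa^7)$.
\end{cor}

\begin{proof}
For the upper bound, run $\lceil\log_2(32\kappa^2)\rceil$ iterations of Algorithm \ref{alg1}. For the lower bound, use Theorem \ref{thm:low} with $N=\lfloor\kappa/(2c_0)\rfloor$. Since $\frac18\|x_0-x^*\|\le\frac38<\frac12$, at least $2^{N-11}$ evaluations are needed for SpVIP.

To obtain an SSpVIP, take $A=B=I$, $C_1=C_3=K$, $C_2=C_4=[-1,1]$, $D=C_1\times C_2$ and
\[
F(x,y)=h_1(x),\qquad f(x,y)=h_2(x),\qquad G(x,y)=g(x,y)=\mu y .
\]
Then \eqref{P} holds with constant $\mu/2$, and the solution is $(z_t,0)$. For a starting point with $y=0$, the same bound applies.
\end{proof}

Without the split part the cost is polynomial. The proof uses the usual elimination of one variable.

\begin{prop}\label{prop:svip}
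In SVIP, let $(F,G)$ be a uniform P-family on $C_1\times C_2$ with constants $(\mu,L)$. Then there is a unique solution $(x^*,y^*)$. Algorithm \ref{alg2}, with $\rho=\mu/L^2$ and $\ell=\lceil2\kappa^2\ln(16\kappa^2)\rceil$, satisfies
\[
\|(x_n,y_n)-(x^*,y^*)\|\le16\kappa^3\Big(1-\frac1{4\kappa^2}\Big)^n\|(x_0,y_0)-(x^*,y^*)\| .
\]
In particular, $O(\kappa^4\log^2(2\kappa))$ evaluations reduce the distance by a factor of $8$.
\end{prop}

\begin{proof}
By \eqref{P}, each map $F(\cdot,y)$ is $\mu$-strongly monotone. Let $X(y)$ solve its variational inequality on $C_1$, and put $w(y)=(X(y),y)$. By \eqref{contr},
\[
\|x_{n+1}-X(y_n)\|\le\delta\|x_n-X(y_n)\|,\qquad \delta=1/(16\kappa^2).
\]
For the points $w(y)$ and $w(y')$, the term $s=1$ in \eqref{P} is nonpositive. Hence
\[
\ip{G(w(y))-G(w(y'))}{y-y'}\ge\mu\|w(y)-w(y')\|^2 .
\]
It follows that $w$ is $\kappa$-Lipschitz, and that
\[
\|y-y'-\rho[G(w(y))-G(w(y'))]\|^2\le\|y-y'\|^2-\kappa^{-2}\|w(y)-w(y')\|^2 .
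\]
So $y\mapsto P_{C_2}(y-\rho G(w(y)))$ is a contraction with factor at most $1-1/(2\kappa^2)$. Its fixed point $y^*$ gives the solution $w(y^*)$.

Put $a_n=\|y_n-y^*\|$ and $b_n=\|x_n-X(y_n)\|$. Then
\begin{align*}
a_{n+1}&\le\big(1-1/(2\kappa^2)\big)a_n+\delta b_n/\kappa,\\
b_{n+1}&\le\delta b_n+\kappa(a_n+a_{n+1})\le2\delta b_n+2\kappa a_n .
\end{align*}
Hence $W_n=a_n+b_n/(8\kappa^3)$ satisfies $W_{n+1}\le(1-\frac1{4\kappa^2})W_n$. The distance from $(x_n,y_n)$ to the solution is at most $b_n+\kappa a_n\le8\kappa^3W_n$, and $W_0$ is at most twice the initial distance.
\end{proof}

Exponential hardness persists when there are no constraints. It also persists when each of the four operators is strongly monotone in its own argument, as in \cite{kazmi}.

\begin{cor}\label{cor:fix}
Let $N$ be large and $H=\R^{12N^7}$. In each of the following classes, locating the solution within $3/8$ with probability at least $1/2$ requires at least $2^{N-11}$ evaluations, even if the solution is known to have norm at most $3$.
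\begin{enumerate}
\item[(i)] Common fixed point problems for $(1+1/N)$-Lipschitz maps $T_1,T_2:H\to H$ such that, with an absolute constant $c>0$,
\[
\min_{s=1,2}\|T_sx-T_sy\|\le(1-cN^{-2})\|x-y\|,\qquad\forall x,y\in H .
\]
\item[(ii)] Problems SSpVIP with $C_s=H$ and $A=B=I$, where $F,G,f,g$ form a uniform P-family on $H\times H$ with condition number $O(N^2)$. Here each operator is $1$-strongly monotone and $1$-Lipschitz in its own argument, and $(1+1/N)$-Lipschitz in the other.
\end{enumerate}
\end{cor}

\begin{proof}
Take a pair from Theorem \ref{thm:low}, with $\kappa=L/\mu=c_0N$. Put $\rho=\mu/L^2$ and $T_s=(I-\rho h_s)\circ P_K$. These maps are $(1+1/\kappa)$-Lipschitz and fix $z_t$. If $s$ attains the maximum in \eqref{P} for $P_Kx$ and $P_Ky$, then $\|T_sx-T_sy\|\le q\|x-y\|$ with $q=(1-\kappa^{-2})^{1/2}$. One evaluation of $(h_1,h_2)$ suffices to evaluate $(T_1,T_2)$. This proves (i).

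For (ii), let
\[
F(x,y)=x-T_1y,\qquad f(x,y)=x-T_2y,\qquad G(x,y)=g(x,y)=y-x .
\]
Then $(z_t,z_t)$ is a solution. Given two points $(x,y)$ and $(x',y')$, put $a=\|x-x'\|$ and $b=\|y-y'\|$. Choose $s$ with $\|T_sy-T_sy'\|\le qb$. The corresponding term of \eqref{P} and the term for $G$ sum to at least
\[
a^2+b^2-(1+q)ab\ge\tfrac12(1-q)(a^2+b^2).
\]
So \eqref{P} holds with constant $(1-q)/4\ge1/(8\kappa^2)$. All four maps are $3$-Lipschitz, and the lower bound follows as in (i).
\end{proof}

\begin{rem}
Two gaps remain. The bounds on $\log Q(\kappa)$ in Corollary \ref{cor:main} differ by a factor $\log^2\kappa$. Also, the lower bound $\exp(\Omega(\kappa))$ uses operators given on the constraint polytope. If \eqref{P} is required on the whole space, Theorem \ref{thm:up} still applies, but Corollary \ref{cor:fix} gives only the lower bound $\exp(\Omega(\sqrt\kappa))$. We do not know the correct power of $\kappa$ in that case.
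\end{rem}

\end{document}
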